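# Adaptive Sensing Identifies a Subspace Below the Degrees-of-Freedom Count

Claude

*Autonomous unpublished manuscript*

**Abstract**—How many vectors are needed to determine a $d$-dimensional subspace of $\mathbb R^n$ exactly, when each vector is seen through $m>d$ noiseless linear measurements? Counting unknowns gives $d(n-d)/(m-d)$, and this is the answer for non-adaptive designs. We show that adaptive designs beat the count. For fixed $d$ and $m$, the optimal number of vectors is
$$(1+o(1))\,(n-d)\left(\frac1{m-1}+\frac1{m-2}+\dots+\frac1{m-d}\right).$$
With $m=d+1$, adaptivity reduces the cost from about $nd$ to about $n\log d$. The design uses interference alignment to construct measurements that are blind to part of the subspace. The matching lower bound holds for every adaptive design and every estimator.

## I. INTRODUCTION

Many sensing systems must learn a low-dimensional subspace from a stream of vectors, while taking only a few linear measurements of each. Algorithms such as GROUSE [2], [3] do this with random measurements. Ongie, Hong, Zhang and Balzano [1] proposed spending $d$ of the $m$ measurements on the current subspace estimate. They gave a global convergence guarantee for the resulting algorithm and observed that it converges faster.

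That gain concerns one algorithm, and it leaves open whether adaptivity changes the number of vectors that *determine* the subspace. A simple count suggests that it does not. The subspace has $d(n-d)$ degrees of freedom, and each vector brings $m$ equations and $d$ new unknown weights. So $d(n-d)/(m-d)$ vectors appear to be necessary, however the measurements are chosen.

We show that this conclusion is false, and we find the correct number to leading order. If the measurement matrix has rank $r<d$ on the subspace, then only $r$ unknown weights enter the observation, and $m-r$ equations remain. Building such a matrix requires exact partial knowledge of the subspace, which earlier measurements can supply. An asymptotically optimal design collects about $n-d$ equations at each rank $r=d,d-1,\dots,1$.

### A. Related Work

The closest work on exact identification is by Pimentel-Alarcón, Boston and Nowak [4], who state the count above for fixed entrywise sampling patterns. With $d+1$ entries per vector, they show that $d(n-d)$ vectors are necessary and that $(d+1)(n-d)$ suitably sampled vectors are sufficient. Adaptive matrix completion [5] and row-and-column sensing [6] recover the whole data matrix, so they remain subject to the count. Adaptive subspace learning is also studied in [7], and [8] separates adaptive from non-adaptive rates for estimating one eigenvector in noise. Those results concern statistical error. We know of no earlier design that identifies a subspace exactly from fewer vectors than the count requires.

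We borrow several ideas from wireless communication. Measurements that reveal the weights play the role of training symbols [9]. The monomial construction in Lemma 1 is adapted from the interference alignment scheme of Cadambe and Jafar [10]. Maddah-Ali and Tse [11] showed that channel coefficients learned after the fact can still be used for alignment, and a harmonic sum also appears in their result. Our lower bound resembles theirs in taking a weighted sum over observers with increasing side information.

## II. PROBLEM FORMULATION

We use the observation model of [1]. Let $1\le d<m\le n$, put $N=n-d$, and write $\mathcal R(\cdot)$ for the range of a matrix. An unknown subspace $S=\mathcal R(U)$, with orthonormal basis $U\in\mathbb R^{n\times d}$, generates
$$x_t=Uw_t,\qquad y_t=A_tx_t\in\mathbb R^m,\qquad t=1,\dots,T. \tag{1}$$

A *scheme* with horizon $T$ has a random seed, independent of the data. It chooses $A_t$ as a Borel function of the seed and $y_1,\dots,y_{t-1}$. It outputs a subspace $\hat S$ as a Borel function of the seed and all observations. The scheme is *non-adaptive* if the matrices $A_t$ depend only on the seed. Since rows can be rescaled, the sensing energy constraint of [1] is no restriction here.

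Almost every $S$ is a graph over the first $d$ coordinates, in which case
$$S=\mathcal R\begin{bmatrix}I_d\\E\end{bmatrix},\qquad x_t=\begin{bmatrix}v_t\\Ev_t\end{bmatrix},\qquad E\in\mathbb R^{N\times d}. \tag{2}$$
Here $v_t$ is an invertible linear image of $w_t$. Our schemes begin with a uniformly random rotation of the coordinates, so that (2) holds almost surely for every $S$.

## III. ALIGNED SENSING

### A. Probes and levels

Call a measurement vector $a\in\mathbb R^n$ a *probe*, and define its *signature* by
$$\sigma(a)=[\,I_d\ \ E^\top]\,a\in\mathbb R^d,\qquad\text{so that}\qquad a^\top x_t=\sigma(a)^\top v_t .$$
A probe is *resolved* once its signature is known. The signatures of the coordinate vectors $e_1,\dots,e_d$ form the standard basis of $\mathbb R^d$. Recovering $S$ means resolving $e_{d+1},\dots,e_n$.

A probe has *level $r$* if $\sigma_i(a)=0$ for all $i>r$. We use three operations.

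- **Reading.** Take as the rows of $A_t$ the vectors $e_1,\dots,e_r$ and any $m-r$ probes of level $r$. This reveals $v_{t,1},\dots,v_{t,r}$ and, for each probe $a$, the *reading* $\sum_{i\le r}\sigma_i(a)v_{t,i}$.
- **Direct resolution.** Read the same $m-r$ probes on $r$ input vectors and solve an $r\times r$ linear system. This costs $r/(m-r)$ vectors per probe.
- **Lowering.** If $a$ has level $r$ and $\sigma_r(a)$ is known, then $a-\sigma_r(a)e_r$ has level $r-1$. Resolving it resolves $a$.

### B. Proposed adaptive measurement design

One reading reveals a signature along one random direction. That direction changes with $t$, whereas lowering needs the same direction for all probes. We align the directions by changing the basis of probes after the readings have been taken.

Let $q_r(j)=\binom{j+r-1}{r-1}$ be the number of monomials of degree $j$ in $r$ variables. For $r\ge2$,
$$q_r(j)=\sum_{i=0}^jq_{r-1}(i),\qquad q_r(j+1)=q_r(j)+q_{r-1}(j+1). \tag{3}$$
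Suppose that $q=q_r(j+1)$ probes $a_1,\dots,a_q$ of level $r\ge2$ have been read at distinct times $t_1,\dots,t_q$, with readings $\eta_1,\dots,\eta_q$. For each $\alpha\in\mathbb Z_{\ge0}^r$ with $|\alpha|=j+1$, form the level-$r$ probe
$$b_\alpha=\sum_{k=1}^q v_{t_k}^{\alpha}\,a_k,\qquad\text{where } v_t^\alpha=\prod_{i=1}^rv_{t,i}^{\alpha_i}. \tag{4}$$
*Layer $\ell$* consists of the probes $b_\alpha$ with $\alpha_r=\ell$. It has $q_{r-1}(j+1-\ell)$ members.

**Lemma 1.** *Let $1\le\ell\le j+1$. Once layer $\ell-1$ is resolved, every probe in layer $\ell$ can be lowered without further measurements.*

*Proof.* Let $\epsilon_i$ be the $i$th unit multi-index. For $|\beta|=j$,
$$\sum_{i=1}^r\sigma_i(b_{\beta+\epsilon_i})=\sum_{k=1}^qv_{t_k}^\beta\sum_{i=1}^rv_{t_k,i}\,\sigma_i(a_k)=\sum_{k=1}^qv_{t_k}^\beta\,\eta_k, \tag{5}$$
and the right side is known. Given $b_\alpha$ in layer $\ell$, take $\beta=\alpha-\epsilon_r$. The terms with $i<r$ involve only layer $\ell-1$, so (5) determines $\sigma_r(b_\alpha)$. ∎

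When $j$ is large, layer 0 is a small fraction of the probes. One reading per probe then lowers almost all of them by one level. Algorithm 1 applies this recursively, and it carries layer 0 into the next batch to reduce the overhead.

Fix a number of lowering steps $z\in\{1,\dots,d-1\}$, and set
$$r_0=d-z,\qquad \lambda=\operatorname{lcm}(m-d,\dots,m-r_0),\qquad p_r=\lambda d^{\,r-r_0}\quad(r_0\le r\le d).$$

**Algorithm 1:** $\mathrm{RESOLVE}(r,j)$, for $r_0\le r\le d$ and $j\ge0$.

*Input:* $p_rq_r(j)$ probes of level $r$. *Output:* their signatures.

1. If $r=r_0$, resolve the probes directly and return.
2. Split the probes into $p_{r-1}$ *chains*, each made of $d$ *packets* of $q_r(j)$ probes. Process the chains in parallel.
3. For rounds $\rho=1,\dots,d$:
   - In each chain, join packet $\rho$ to layer 0 of round $\rho-1$. For $\rho=1$, use $q_{r-1}(j+1)$ zero vectors in place of that layer. By (3), this gives $q_r(j+1)$ probes.
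   - Read these probes at distinct times, with $m-r$ chains sharing each input vector. Form the probes (4), which make up the layers of round $\rho$.
4. Resolve layer 0 of round $d$ directly, in all chains.
5. For $\rho=d,\dots,1$:
   - For $\ell=1,\dots,j+1$, lower layer $\ell$ of round $\rho$ in every chain by Lemma 1. Pass all the lowered probes to one call of $\mathrm{RESOLVE}(r-1,\,j+1-\ell)$.
   - Invert (4) to resolve packet $\rho$ and layer 0 of round $\rho-1$.

## IV. MAIN RESULTS

We require only that the weights be generic.

**Assumption 1.** For each $S$ and $T$, the tuple $(w_1,\dots,w_T)$ has a density on $\mathbb R^{dT}$.

This covers the Gaussian weights in the experiments of [1], as well as dependent and non-stationary weights. Our schemes do not use the density. Our lower bounds hold even if it is known.

**Definition 1.** $T_{\rm ad}$ is the least horizon of a scheme that returns $\hat S=S$ almost surely, for every $S$ and all weights satisfying Assumption 1. $T_{\rm na}$ is the same quantity for non-adaptive schemes.

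In the terms of [1], we ask that the determinant similarity $\zeta$, the product of the squared cosines of the principal angles, be exactly one. We first record when the degrees-of-freedom count is valid.

**Proposition 1.** *Fix any scheme with horizon $T<dN/(m-d)$. For almost every $S$,*
$$\mathbb P\big(\hat S=S\ \text{ and }\ \operatorname{rank}(A_tU)=d\text{ for all }t\big)=0.$$
*Moreover, $T_{\rm na}=\lceil dN/(m-d)\rceil$.*

The rank condition says that $x_t$ can be reconstructed from $y_t$ once $S$ is known. The design of [1] includes a basis of the current estimate among its rows, so it meets this condition whenever the estimate has $\zeta>0$. On such runs it cannot beat the count, whatever estimator is used.

Our main result gives the optimum over all designs. Let
$$h=\sum_{r=1}^d\frac1{m-r}.$$

**Theorem 1.** *Let $d\ge2$. There is a constant $K$, depending only on $d$ and $m$, such that*
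$$hN\;\le\;T_{\rm ad}\;\le\;hN+KN^{1-\frac1{d-1}}. \tag{6}$$
*Furthermore, every scheme with horizon $T<hN$ has $\mathbb P(\hat S=S)=0$ for almost every $S$.*

Since $h<d/(m-d)$, adaptivity improves the leading constant for all $m>d\ge2$. For $d=2$, the theorem determines $T_{\rm ad}$ up to an additive constant. For $d=1$, the lower bound still holds and shows that $T_{\rm ad}=T_{\rm na}$.

The upper bound follows from an explicit guarantee for Algorithm 1.

**Theorem 2.** *Let $1\le z\le d-1$ and $s\ge1$ be integers, and put $Q=\lambda d^{z}\binom{s+d-2}{d-1}$. Then*
$$T_{\rm ad}\le\Big\lceil\frac NQ\Big\rceil Q\left[\Big(1+\frac{2(d-1)}s\Big)\sum_{r=d-z+1}^d\frac1{m-r}+\frac{d-z}{m-d+z}\right]. \tag{7}$$

For example, if $n=200$, $d=2$ and $m=3$, then $T_{\rm na}=396$. Theorem 1 and Theorem 2 with $s=50$ give $297\le T_{\rm ad}\le308$.

The gain is largest at $m=d+1$, and it appears well before the limit $n\to\infty$. Write $H_k=1+\frac12+\dots+\frac1k$.

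**Proposition 2.** *Let $d\ge2$ and $m=d+1$, so that $T_{\rm na}=d(n-d)$.*

*(a) As $n\to\infty$, $T_{\rm ad}/T_{\rm na}\to H_d/d$.*

*(b) If $2\le s\le d$ and $n\ge d^{3s}$, then $T_{\rm ad}\le 5(H_s/s)\,nd$.*

*(c) For every $n$, $T_{\rm ad}\le(n-1)(\lceil d/2\rceil+1)$.*

Thus, for large $d$, any prescribed constant factor can be saved with $n$ polynomial in $d$. A factor of nearly two is saved as soon as $n\gg d\gg1$.

## V. PROOFS

### A. Upper bounds

*Proof of Theorem 2.* The schedule of Algorithm 1 does not depend on the data. All groups of $m-r$ probes or chains are full, because $m-r$ divides $\lambda$.

The algorithm inverts only square matrices $[v_{t_k}^\alpha]_{\alpha,k}$, with distinct monomials and fixed distinct times. Direct resolution is the case of degree one. Distinct monomials are linearly independent functions, so each such determinant is a nonzero polynomial in $(v_1,\dots,v_T)$. By Assumption 1, almost surely none of them vanishes.

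Correctness now follows by induction on $r$. When step 5 reaches round $\rho$, layer 0 of that round has been resolved, either by step 4 or in round $\rho+1$. Lemma 1 then applies to each layer in turn. Each recursive call receives $p_{r-1}q_{r-1}(j+1-\ell)$ probes of level $r-1$, as required.

Let $p_rF_r(j)$ be the number of input vectors used by $\mathrm{RESOLVE}(r,j)$. With $\gamma=r_0/(m-r_0)$, we have $F_{r_0}(j)=\gamma q_{r_0}(j)$. For $r>r_0$, steps 3, 4 and 5 use
$$\frac{d\,p_{r-1}\,q_r(j+1)}{m-r},\qquad\frac{r\,p_{r-1}\,q_{r-1}(j+1)}{m-r},\qquad d\,p_{r-1}\sum_{i=0}^jF_{r-1}(i)$$
vectors, respectively. Since $p_r=dp_{r-1}$ and $r\le d$, (3) gives
$$F_r(j)\le\frac{q_r(j)+2q_{r-1}(j+1)}{m-r}+\sum_{i=0}^jF_{r-1}(i). \tag{8}$$

We claim that, for $r>r_0$,
$$F_r(j)\le\big(q_r(j)+2q_{r-1}(j+1)\big)\sum_{u=r_0+1}^r\frac1{m-u}+\gamma\,q_r(j). \tag{9}$$
For $r=r_0+1$, this follows from (8) and (3). For larger $r$, substitute (9) for $F_{r-1}$ in (8), and use (3) together with $\sum_{i=0}^jq_{r-2}(i+1)\le q_{r-1}(j+1)$.

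Take $r=d$ and $j=s-1$. Then $p_dq_d(s-1)=Q$ and $q_{d-1}(s)/q_d(s-1)=(d-1)/s$. One call therefore resolves $Q$ probes, at a cost of at most $Q$ times the bracket in (7). Every probe has level $d$. Pad $e_{d+1},\dots,e_n$ with zero vectors and make $\lceil N/Q\rceil$ calls. ∎

*Proof of the upper bound in Theorem 1.* Take $z=d-1$, so that the bracket in (7) is at most $(1+2(d-1)/s)h$. Write $Q(s)$ for $Q$. We may assume $N>Q(1)$, since the remaining finitely many cases can be absorbed into $K$.

Let $s\ge2$ be the least integer with $Q(s)\ge N$. Then
$$Q(s)=\Big(1+\frac{d-1}{s-1}\Big)Q(s-1)\le\Big(1+\frac{2(d-1)}s\Big)N,$$
and hence $T_{\rm ad}\le(1+2(d-1)/s)^2hN$. Finally, $Q(s)\le Q(1)s^{d-1}$ gives $s\ge(N/Q(1))^{1/(d-1)}$. ∎

*Proof of Proposition 2.* Part (a) follows from Theorem 1 and Proposition 1.

For (b), take $z=s-1$. The bracket in (7) is at most $(3d/s)H_{s-1}+d/s\le4dH_s/s$. Each of $\lambda\le s!$, $d^z$ and $q_d(s-1)$ is at most $d^{s-1}$. So $Q\le d^{3s-3}\le n/8$ and $\lceil N/Q\rceil Q\le9n/8$, which proves (b).

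For (c), identify $\mathbb R^d$ with the span of $e_1,\dots,e_d$. Suppose that we know the projection $P_W\sigma(a)$ onto a known subspace $W\subset\mathbb R^d$ of dimension $j<d$. Measure $a-P_W\sigma(a)$ together with a basis of $W^\perp\subset\mathbb R^d$. These $d-j+1$ rows reveal $P_{W^\perp}v_t$ and $\sigma(a)^\top P_{W^\perp}v_t$. Almost surely $P_{W^\perp}v_t\ne0$, so $W$ grows by one dimension. A probe is therefore resolved in stages $j=0,\dots,d-1$, which use $d+1,d,\dots,2$ rows.

Run stage $j$ of the probe $e_{d+i}$ in period $i+j$. There are $n-1$ periods. Each contains at most one stage of each size, and these stages belong to different probes. Give sizes $d+1$ and $d$ one input vector each. Among the other sizes, let $k$ and $d+1-k$ share a vector. A period then uses at most $2+\lceil(d-2)/2\rceil$ vectors. ∎

### B. Lower bounds

We track the tangent space of the set of matrices $E$ that remain consistent with the observations. Its dimension can fall by $m-r$ in a step of rank $r$, so dimension alone gives only $T\ge dN/(m-1)$. However, such a step tells nothing new to an observer who already knows $r$ generic vectors of $S$. The following potential exploits this.

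For a linear space $L\subseteq\mathbb R^{N\times d}$ and $0\le u\le d-1$, let
$$\delta_u(L)=\min_{G\in\mathbb R^{d\times u}}\dim\{\Delta\in L:\Delta G=0\},$$
with $\delta_0(L)=\dim L$. Almost every $G$ attains the minimum, because the map $\Delta\mapsto\Delta G$ has maximal rank for $G$ outside a proper algebraic set. Define
$$\Phi(L)=\sum_{u=0}^{d-1}c_u\delta_u(L),\qquad c_0=\frac1{m-1},\qquad c_u=\frac1{m-u-1}-\frac1{m-u}\quad(u\ge1).$$
The weights are positive, and $\sum_{u<r}c_u=1/(m-r)$ for $1\le r\le d$. Hence
$$\Phi(\{0\})=0,\qquad\Phi(\mathbb R^{N\times d})=N\sum_{u=0}^{d-1}c_u(d-u)=N\sum_{r=1}^d\sum_{u<r}c_u=hN. \tag{10}$$

**Lemma 2.** *Let $D\in\mathbb R^{m\times N}$ and $v\in\mathbb R^d$, and let $M\in\mathbb R^{m\times d}$ have rank $r$. Suppose that*
$$D\Delta(\ker M)\subseteq\mathcal R(M)\quad\text{for all }\Delta\in L. \tag{11}$$
*Then $L'=\{\Delta\in L:D\Delta v\in\mathcal R(M)\}$ satisfies*
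$$\dim L'\ge\dim L-(m-r),\qquad\Phi(L')\ge\Phi(L)-1.$$

*Proof.* The space $L'$ is cut out of $L$ by $m-r$ linear conditions. This gives the first claim, and also $\delta_u(L')\ge\delta_u(L)-(m-r)$ for every $u$.

Now let $u\ge r$. Choose $G$ that attains $\delta_u(L')$ and satisfies $\mathcal R(G)+\ker M=\mathbb R^d$. Almost every $G$ has both properties. If $\Delta\in L$ and $\Delta G=0$, then $\Delta v\in\Delta(\ker M)$, so $\Delta\in L'$ by (11). Thus
$$\delta_u(L')=\dim\{\Delta\in L:\Delta G=0\}\ge\delta_u(L).$$
Therefore $\Phi(L)-\Phi(L')\le(m-r)\sum_{u<r}c_u\le1$. ∎

The next lemma transfers this bound to arbitrary schemes, which may depend discontinuously on the observations. The *success set* of a deterministic scheme is the Borel set of points $(E,v_1,\dots,v_T)$ at which it outputs the subspace (2). Null sets in a manifold are taken with respect to its own volume measure.

**Lemma 3.** *Let $X\subseteq\mathbb R^{N\times d}$ be a real-analytic submanifold whose tangent spaces satisfy $\Phi(\mathcal T_EX)>T$ for all $E\in X$. Then the success set of every deterministic scheme with horizon $T$ meets $X\times\mathbb R^{dT}$ in a null set.*

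*Proof.* We use induction on $T$, and we may assume that $X$ is connected. If $T=0$, then $X$ has positive dimension and the output is constant, so the claim holds.

Let $T\ge1$. The first measurement matrix is a constant $A_1=[\,C\ \ D\,]$, where $C$ has $d$ columns. Thus
$$y_1=f(E,v_1),\qquad f(E,v)=M(E)v,\qquad M(E)=C+DE.$$
Let $\Omega\subseteq X\times\mathbb R^d$ be the set where both $M(E)$ and the differential of $f$ on $X\times\mathbb R^d$ attain their largest ranks. By analyticity, $\Omega$ is open and its complement is null.

*Step 1: condition (11) holds on $\Omega$, with $L=\mathcal T_EX$.* Take a curve $E(\tau)$ in $X$ with $E(0)=E$ and $E'(0)=\Delta$, and let $k\in\ker M(E)$. The rank of $M(E(\tau))$ is constant near $\tau=0$, so $k$ extends to a smooth family $k(\tau)\in\ker M(E(\tau))$. Differentiating gives $D\Delta k=-M(E)k'(0)\in\mathcal R(M(E))$.

*Step 2: fix the first observation.* By the analytic constant rank theorem, $\Omega$ is covered by countably many charts in which the level sets of $f$ are coordinate slices. By Fubini's theorem, it suffices to show that the success set is null in $Y\times\mathbb R^{d(T-1)}$ for each such slice $Y$. On $Y$, the observation $y_1$ is constant. The rest of the scheme is therefore one fixed scheme with horizon $T-1$, whose success depends only on $(E,v_2,\dots,v_T)$.

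*Step 3: eliminate $v_1$.* The tangent space of $Y$ at $(E,v)$ is
$$\{(\Delta,\nu)\in\mathcal T_EX\times\mathbb R^d:\ D\Delta v+M(E)\nu=0\}.$$
Let $\pi:Y\to X$ be the projection $(E,v)\mapsto E$. Its differential has kernel $\{0\}\times\ker M(E)$, which has constant dimension. Its image is the space $L'$ of Lemma 2.

By the constant rank theorem again, $Y$ is covered by countably many open sets, on each of which $\pi$ is a submersion onto an analytic submanifold $X'$. Every tangent space of $X'$ is such a space $L'$. By Step 1 and Lemma 2, its potential exceeds $T-1$.

By induction, the success set of the remaining scheme is null in $X'\times\mathbb R^{d(T-1)}$. Preimages of null sets under submersions are null, which completes the proof. ∎

*Proof of the lower bound in Theorem 1.* Let $T<hN$. By (10), Lemma 3 applies with $X=\mathbb R^{N\times d}$ for every value of the seed. By Fubini's theorem, for almost every $E$ and almost every seed, the successful tuples $(v_1,\dots,v_T)$ form a Lebesgue null set. Assumption 1 then gives $\mathbb P(\hat S=S)=0$. ∎

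*Proof of Proposition 1.* Repeat the proof of Lemma 3 with $\Phi(L)$ replaced by $\dim L/(m-d)$, and count as successes only runs in which every $A_tU$ has rank $d$. If the largest rank of $M(E)$ on $X$ is less than $d$, there are no successes. Otherwise $r=d$ on $\Omega$, and the first inequality of Lemma 2 supplies the induction step. Fubini's theorem, applied as above, gives the first claim.

For a non-adaptive scheme, we may enlarge the row space of each $A_t$ to dimension $m$. For each seed, all matrices $A_tU$ then have rank $d$ for almost every $S$. The first claim gives $T_{\rm na}\ge dN/(m-d)$.

Conversely, read $e_{d+1},\dots,e_n$ at level $d$ in cyclic order, $m-d$ at a time. Since $m-d\le N$, after $\lceil dN/(m-d)\rceil$ steps each probe has been read on at least $d$ distinct vectors. Almost surely this resolves all of them. ∎

## VI. DISCUSSION AND CONCLUSION

In the noiseless observation model of [1], adaptivity lowers the number of vectors that determine the subspace. The optimal cost per ambient dimension falls from $d/(m-d)$ to $\sum_{r=1}^d1/(m-r)$. By Proposition 1, any such gain requires giving up the ability to reconstruct some of the input vectors. This is why the result is consistent with degrees-of-freedom bounds for low-rank matrix recovery.

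Two questions remain open. The first concerns the ambient dimension. Our guarantee approaches the constant $h$ only when $n$ is at least exponential in $d$, and we do not know whether the gains in Proposition 2 are the best possible for polynomial $n$.

The second concerns noise. The output of Algorithm 1 is a rational function of any additive measurement errors, and it is almost surely regular at zero. Errors of size $\varepsilon\to0$ therefore give $1-\zeta=O(\varepsilon^2)$. The implied constant depends on the conditioning of the monomial matrices in (4), and we have not bounded it. A well-conditioned design with the same gain would be needed for practical use with algorithms such as GROUSE.
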